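# A Short Proof of Optimal Sample Complexity for Fast Non-convex Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a $d_1\times d_2$ matrix of rank $r$ and condition number $\kappa$ from $m$ Gaussian measurements. Cai, Wu and Xia proved that spectrally initialized Riemannian gradient descent (RGD) converges at any prescribed linear rate once $m=\Omega(\kappa^2r(d_1+d_2))$. Their proof tracks exponentially many virtual sequences, each generated by a modified measurement operator. We give a short proof of the full theorem without this construction. We fix the operator and rotate the target at random. The perturbation entering each RGD step is then an odd Lipschitz function of the rotation, so concentration of measure makes it small in spectral norm. The argument also shows that RGD recovers a randomly oriented matrix from any operator whose restricted isometry constant is a small multiple of $1/\kappa$.

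## 1 INTRODUCTION

Matrix sensing asks for a rank-$r$ matrix $X_\star\in\mathbb R^{d_1\times d_2}$ given the data $b=\mathcal A(X_\star)$, where

$$[\mathcal A(X)]_i=\frac1{\sqrt m}\langle A_i,X\rangle,\qquad i=1,\dots,m.$$

We call $\mathcal A$ *Gaussian* if all entries of $A_1,\dots,A_m$ are independent $\mathcal N(0,1)$ variables. The unknown has $r(d_1+d_2-r)$ degrees of freedom, and one would like an inexpensive algorithm that succeeds with a comparable number of measurements.

Nuclear norm minimization attains this sample size [Recht et al., 2010, Candès and Plan, 2011], but it optimizes over all $d_1d_2$ entries. Non-convex methods such as RGD [Vandereycken, 2013, Wei et al., 2016] and scaled gradient descent [Tong et al., 2021] work with low-rank iterates instead. Their classical guarantees from spectral initialization require $m$ to grow like $r^2$.

Stöger and Zhu [2025] obtained linear dependence on $r$ for factorized gradient descent on positive semidefinite matrices. For each point of a net, they remove one Gaussian direction from the measurements and compare the true iterates with the resulting *virtual sequence*. Cai et al. [2025] adapted this method to RGD and rectangular matrices. It has since been applied to scaled gradient descent [Li and Huang, 2026] and to the Riemannian Gauss–Newton method [Wu et al., 2026]. To our knowledge, virtual sequences have been the only route to these results.

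In this paper we prove the theorem of Cai et al. [2025] by a symmetry argument. Negating the target negates the iterates, and nearby targets have nearby iterates. Hence the targets that produce a large positive error in a given direction are far from their own negatives. Any such set of orientations has exponentially small measure.

Table 1 compares the two proofs. We keep three ideas from Stöger and Zhu [2025] and Cai et al. [2025]: controlling the early iterations in spectral norm, discretizing that norm with a net, and comparing two trajectories in Frobenius norm. We assume none of their lemmas. The one additional tool is the textbook concentration inequality on $SO(d)$.

**Table 1: Ingredients of the Two Proofs.**

| | Cai et al. [2025] | This paper |
|---|---|---|
| Auxiliary construction | a modified operator and a virtual sequence per net point | one random rotation |
| Use of Gaussianity | restricted isometry, initialization, decoupling at each early step | restricted isometry, invariance of the law |
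| Initialization | separate probabilistic analysis | first step of the induction |
| Stability of truncated SVD | Wedin's theorem and block estimates | one inner product estimate |
| Failure probability | $7e^{-(d_1+d_2)}$ | $2e^{-(d_1+d_2)}$ |

Section 2 states the algorithm and the results, Section 3 proves them, and Section 4 lists open questions. The appendices prove two elementary matrix lemmas and the standard restricted isometry bound.

## 2 ALGORITHMS AND RESULTS

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and put $n=d_1+d_2$. After transposing the problem if necessary, we assume $d_1\le d_2$.

### 2.1 ALGORITHMS

For a matrix $X$ of rank at most $r$ with compact SVD $U\Sigma V^T$, let

$$L_X=I-UU^T,\qquad R_X=I-VV^T,\qquad \mathcal P_X^\perp(Z)=L_XZR_X,\qquad \mathcal P_X=\mathcal I-\mathcal P_X^\perp .$$

Thus $\mathcal P_X$ is the orthogonal projection onto the tangent space of the fixed-rank manifold at $X$. It satisfies

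$$\mathcal P_X(X)=X,\qquad \operatorname{rank}\mathcal P_X(Z)\le2r,\qquad \|\mathcal P_X(Z)\|_2\le2\|Z\|_2 .$$

Let $\mathcal H_r$ denote truncation of the SVD to its $r$ leading terms.

**Algorithm 1 (RGD with step size one).** Given $\mathcal A$ and $b$:

1. *Spectral initialization.* Set $X_0=\mathcal H_r(\mathcal A^*(b))$.
2. *Iteration.* For $t=0,1,2,\dots$, set
$$W_t=X_t-\mathcal P_{X_t}\mathcal A^*(\mathcal A(X_t)-b),\qquad X_{t+1}=\mathcal H_r(W_t).$$

### 2.2 MAIN RESULT

Fix a rank-$r$ matrix $X_\star$, and let $\sigma_{\min}=\sigma_r(X_\star)$ and $\kappa=\|X_\star\|_2/\sigma_{\min}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\rho\in(0,1)$, and let $\mathcal A$ be Gaussian with*

$$m\ge C\rho^{-2}\kappa^2r(d_1+d_2).$$

*With probability at least $1-2e^{-(d_1+d_2)}$, the iterates of Algorithm 1 for $b=\mathcal A(X_\star)$ are uniquely defined, have rank $r$, and satisfy*

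$$\|X_t-X_\star\|_F\le\sqrt{2r}\,\rho^t\sigma_{\min}\qquad\text{for all }t\ge0.$$

We deduce this from a statement about deterministic operators. The restricted isometry property (RIP) is recalled in Section 3.1.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\rho\in(0,1)$, let $\mathcal A$ be any linear operator with the RIP of rank $6r$ and constant $c\rho/\kappa$, and let $Q$ be Haar distributed on $O(d_2)$. With probability at least $1-e^{-(d_1+d_2)}$, the iterates of Algorithm 1 for $b=\mathcal A(X_\star Q)$ are uniquely defined, have rank $r$, and satisfy*

$$\|X_t-X_\star Q\|_F\le\sqrt{2r}\,\rho^t\sigma_{\min}\qquad\text{for all }t\ge0.$$

- Theorem 1 contains [Cai et al., 2025, Theorem 1]. The algorithm and error bound are the same, no restriction is placed on $r,d_1,d_2$ or $\kappa$, and the dependence of the sample size on $\rho$ is explicit.
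- Theorem 2 needs no distributional assumption on the measurements, provided the target is randomly oriented.

## 3 THEORETICAL ANALYSIS

We first recall the RIP and show that it cannot suffice for every target. We then prove the symmetry lemma that replaces decoupling, and finally the two theorems.

### 3.1 RESTRICTED ISOMETRY PROPERTY

Write $\mathcal B=\mathcal I-\mathcal A^*\mathcal A$, so that $\langle\mathcal B(Z),Z\rangle=\|Z\|_F^2-\|\mathcal A(Z)\|_2^2$.

**Definition 1.** *The operator $\mathcal A$ has the RIP of rank $k$ and constant $\delta$ if $|\langle\mathcal B(Z),Z\rangle|\le\delta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le k$.*

The next lemma is standard [Candès and Plan, 2011]. Appendix B recalls its proof to exhibit the dependence on $\delta$.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for $\delta\in(0,1)$ and $m\ge C_0\delta^{-2}kn$, a Gaussian operator has the RIP of rank $k$ and constant $\delta$ with probability at least $1-e^{-n}$.*

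We use the RIP through the norm

$$\|Z\|_{F,2r}=\max\{\langle Z,N\rangle:\ \operatorname{rank}N\le2r,\ \|N\|_F\le1\}.$$

For every $X$ of rank at most $r$, the definition gives

$$\|Z\|_2\le\|Z\|_{F,2r}\le\|Z\|_F,\qquad \|\mathcal P_X(Z)\|_F\le\|Z\|_{F,2r}.\tag{1}$$

If $\mathcal A$ has the RIP of rank $6r$ and constant $\delta$, then

$$\|\mathcal B(Z)\|_{F,2r}\le\delta\|Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le4r.\tag{2}$$

Indeed, for $Z$ and $N$ of unit Frobenius norm and ranks at most $4r$ and $2r$, the right side of

$$4\langle\mathcal B(Z),N\rangle=\langle\mathcal B(Z+N),Z+N\rangle-\langle\mathcal B(Z-N),Z-N\rangle\tag{3}$$

is at most $\delta(\|Z+N\|_F^2+\|Z-N\|_F^2)=4\delta$.

### 3.2 LIMITATIONS OF THE RIP FOR A FIXED TARGET

The proof must keep $\|\mathcal B(X_t-X_\star)\|_2$ below a small multiple of $\sigma_{\min}$. Bounding it by (2) loses a factor $\sqrt r$, and Stöger and Zhu [2025] showed, in the symmetric setting, that uniform spectral bounds must suffer this loss. The following example, which is not used later, shows that Theorem 2 is false without the rotation.

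Let $r\ge2$ and $d_1=d_2=r+1$. Take $X_\star=\operatorname{diag}(2,\dots,2,1,0)$, so $\kappa=2$, and $N=\operatorname{diag}(0,\dots,0,1)$. Choose $\mathcal A$ with

$$\mathcal A^*\mathcal A(Z)=Z+\frac{2}{4r-3}\big(\langle X_\star,Z\rangle N+\langle N,Z\rangle X_\star\big).$$

This self-adjoint map differs from $\mathcal I$ by $2/\sqrt{4r-3}<1$ in operator norm. Hence $\mathcal A$ exists and has the RIP of every rank with that constant, which tends to zero as $r$ grows. However, $X_0=\operatorname{diag}(2,\dots,2,0,2)$, and every later iterate is diagonal with $r$-th entry zero. The error never falls below $1$.

### 3.3 KEY SYMMETRY TECHNIQUE

The following lemma is the only probabilistic ingredient of Theorem 2. It says that a set far from its own negative is small.

**Lemma 2.** *There is an absolute constant $K\ge4$ such that, for every $d$, any Borel set $S\subset O(d)$ with*

$$\|Q+Q'\|_F\ge K\qquad\text{for all }Q,Q'\in S$$

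*has Haar measure at most $e^{-10d}$.*

*Proof.* Assume $S$ is nonempty. Let $f(Q)$ be the Frobenius distance from $Q$ to $S$, a $1$-Lipschitz function, and let $a$ be its mean over $SO(d)$.

Let $Q$ be Haar distributed on $O(d)$. Negating its first column when $\det Q=-1$ gives a Haar element of $SO(d)$ within distance $2$ of $Q$. Concentration on $SO(d)$ (Theorem 3 in Appendix A.1) therefore gives

$$\mathbb P\big(|f(Q)-a|\ge K/2\big)\le2\exp\big(-c_0d(K/2-2)^2\big)\le e^{-10d}$$

for a large enough absolute constant $K$. Since $f=0$ on $S$ and $f\ge K$ on $-S$, one of these two sets lies in $\{|f-a|\ge K/2\}$. The two sets have the same measure. ∎

Treating the singular vectors as random recalls the random orthogonal model of Candès and Recht [2009]. Krahmer and Ward [2011] also strengthen the RIP by an independent randomization, in their case by random signs.

### 3.4 PROOF OF THE MAIN THEOREM

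We first prove Theorem 2. By scaling, assume $\sigma_{\min}=1$, so that $\|X_\star\|_2=\kappa$. Set

$$c=\frac1{3600K},\qquad \eta=\frac\rho{600},\qquad \delta=\frac{c\rho}\kappa=\frac{\eta}{6K\kappa}\le\eta,$$

and fix $\mathcal A$ with the RIP of rank $6r$ and constant $\delta$.

For $Q\in O(d_2)$, run Algorithm 1 with target $Y=X_\star Q$, breaking any ties in $\mathcal H_r$ arbitrarily. Put $X_{-1}=0$ and $W_{-1}=\mathcal A^*(b)$, and define the perturbations

$$E_t=\mathcal B(X_t-Y),\qquad t\ge-1.$$

The whole algorithm, including its initialization, becomes

$$W_{-1}=Y+E_{-1},\qquad W_t=\mathcal P_{X_t}(Y+E_t)\quad(t\ge0),\qquad X_{t+1}=\mathcal H_r(W_t)\quad(t\ge-1).\tag{4}$$

Define nested sets of good rotations by

$$\mathcal G_{-1}=O(d_2),\qquad \mathcal G_{t+1}=\{Q\in\mathcal G_t:\ \|E_t(Q)\|_2\le\eta\}.$$

Call a matrix $W$ *gapped* if $\sigma_r(W)\ge4/5$ and $\sigma_{r+1}(W)\le1/5$, with $\sigma_{r+1}=0$ when $r=d_1$. For such $W$, the truncation $\mathcal H_r(W)$ is unique, has rank $r$, and has $r$-th singular value at least $4/5$.

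The first two phases below are deterministic. They use the bounds on $\mathcal P_X$ and $\mathcal H_r$ proved in Appendix A.2 (Lemmas 5 and 6).

**Phase I: Good rotations give convergence.**

**Lemma 3.** *If $t\ge0$ and $Q\in\mathcal G_t$, then $W_{t-1}$ is gapped and*

$$\|X_t-Y\|_2\le6\eta,\qquad \|X_t-Y\|_F\le\sqrt{2r}\,(\rho/2)^t.$$

*Proof.* The first two assertions follow once we know $\|W_{t-1}-Y\|_2\le3\eta$. Indeed, Weyl's inequality then shows that $W_{t-1}$ is gapped and that $\|X_t-W_{t-1}\|_2=\sigma_{r+1}(W_{t-1})\le3\eta$.

For $t=0$ we have $\|W_{-1}-Y\|_2=\|E_{-1}\|_2\le\eta$. The Frobenius bound follows because $\operatorname{rank}(X_0-Y)\le2r$ and $6\eta\le1$.

Suppose the lemma holds at $t$, and let $Q\in\mathcal G_{t+1}$. By (4),

$$W_t-Y=\mathcal P_{X_t}(E_t)-\mathcal P_{X_t}^\perp(Y).$$

Using (1), (2), Lemma 5(i), and Lemma 5(ii) with $Z=0$, we obtain

$$\begin{aligned}
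\|W_t-Y\|_2&\le2\eta+\tfrac54(6\eta)^2\le3\eta,\\
\|W_t-Y\|_F&\le\big(\delta+\tfrac54\cdot6\eta\big)\|X_t-Y\|_F\le9\eta\|X_t-Y\|_F .
\end{aligned}$$

Lemma 6, applied to $W_t$ and $Y$, gives $\|X_{t+1}-Y\|_F\le18\eta\|X_t-Y\|_F$. Finally, $18\eta\le\rho/2$. ∎

**Phase II: The iterates are Lipschitz in the target.** Primes denote quantities from the run with target $Y'=X_\star Q'$ and the same operator $\mathcal A$.

**Lemma 4.** *Let $t\ge-1$ and $Q,Q'\in\mathcal G_t$, and put $h=\|Y-Y'\|_F$. Then*

$$\|X_t-X_t'\|_F\le5h,\qquad \|E_t-E_t'\|_{F,2r}\le6\delta h.$$

*Proof.* The first bound implies the second by (2), since $(X_t-X_t')-(Y-Y')$ has rank at most $4r$ and Frobenius norm at most $6h$. The first bound is trivial for $t=-1$.

Suppose both bounds hold at $t$, and let $Q,Q'\in\mathcal G_{t+1}$. By Lemma 3, $W_t$ and $W_t'$ are gapped. By Lemma 6, it is therefore enough to prove

$$\|W_t-W_t'\|_{F,2r}\le\tfrac52h.$$

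For $t=-1$, the left side is at most $h+6\delta h$ by (4). For $t\ge0$, (4) and $\mathcal P_{X_t'}(X_t')=X_t'$ give

$$W_t-W_t'=\mathcal P_{X_t}(Y-Y'+E_t-E_t')+(\mathcal P_{X_t}-\mathcal P_{X_t'})(Y'-X_t'+E_t')-\mathcal P_{X_t}^\perp(X_t').$$

We bound the Frobenius norms of the three terms.

- By (1), the first is at most $h+6\delta h\le(1+6\eta)h$.
- Since $\|Y'-X_t'+E_t'\|_2\le7\eta$, Lemma 5(iii) bounds the second by $5\cdot7\eta\cdot5h=175\eta h$.
- Since $\|(X_t'-X_t)-(Y'-Y)\|_2\le12\eta$, Lemma 5(ii) with $Z=Y'-Y$ bounds the third by $h+\frac54\cdot12\eta\cdot5h=(1+75\eta)h$.

The sum is $(2+256\eta)h\le\frac52h$. ∎

**Phase III: Most rotations are good.**

*Proof of Theorem 2.* We have $\mathcal P_{-X}=\mathcal P_X$, and $\mathcal H_r(-W)=-\mathcal H_r(W)$ for gapped $W$. Induction in (4), using Lemma 3, thus shows that

$$\mathcal G_t=-\mathcal G_t,\qquad X_t(-Q)=-X_t(Q),\qquad E_t(-Q)=-E_t(Q)\qquad(Q\in\mathcal G_t).\tag{5}$$

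By Lemma 4, $E_t$ is continuous on $\mathcal G_t$, so all the sets $\mathcal G_t$ are closed.

Fix $t\ge-1$ and unit vectors $x\in\mathbb R^{d_1}$, $y\in\mathbb R^{d_2}$, and consider

$$S_{t,x,y}=\{Q\in\mathcal G_t:\ x^TE_t(Q)y>\eta/2\}.$$

If $Q$ and $Q'$ belong to this set, then (5) and Lemma 4, applied to $Q$ and $-Q'$, yield

$$\eta<x^T\big(E_t(Q)-E_t(-Q')\big)y\le6\delta\|X_\star(Q+Q')\|_F\le\frac\eta K\|Q+Q'\|_F .$$

Lemma 2 now gives $\mathbb P(S_{t,x,y})\le e^{-10d_2}\le e^{-5n}$.

Let $\mathcal N$ be the net in (6) of Appendix A.1. The sets $S_{t,x,y}$ with $(x,y)\in\mathcal N$ cover $\mathcal G_t\setminus\mathcal G_{t+1}$, so

$$\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le9^ne^{-5n}\le e^{-2n}.$$

For $t\ge r$ nothing more is lost. On $\mathcal G_t$, (2) and Lemma 3 give $\|E_t\|_2\le\delta\sqrt{2r}\,2^{-r}\le\eta$, and hence $\mathcal G_{t+1}=\mathcal G_t$.

Summing over $t=-1,\dots,r-1$, we find that $Q$ lies in every $\mathcal G_t$ except with probability at most $(r+1)e^{-2n}\le e^{-n}$. Lemma 3 completes the proof. ∎

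*Proof of Theorem 1.* Take $C=6C_0/c^2$, and let $Q$ be Haar distributed and independent of $\mathcal A$. By Lemma 1, and Theorem 2 applied conditionally on $\mathcal A$, the iterates $X_t$ for the pair $(\mathcal A,X_\star Q)$ satisfy the conclusion of Theorem 2 with probability at least $1-2e^{-n}$.

Define $\widetilde{\mathcal A}(Z)=\mathcal A(ZQ)$. Its measurement matrices are $A_iQ^T$, so it has the same law as $\mathcal A$. Moreover,

$$\widetilde{\mathcal A}^*(v)=\mathcal A^*(v)Q^T,\qquad \mathcal P_{XQ^T}(ZQ^T)=\mathcal P_X(Z)Q^T,\qquad \mathcal H_r(WQ^T)=\mathcal H_r(W)Q^T,$$

the last whenever the truncation is unique. On the event above, the iterates for $(\widetilde{\mathcal A},X_\star)$ are therefore $X_tQ^T$. Since $\|X_tQ^T-X_\star\|_F=\|X_t-X_\star Q\|_F$, the theorem follows. ∎

## 4 CONCLUSION AND OPEN PROBLEMS

The guarantee for RGD with $O(\kappa^2r(d_1+d_2))$ Gaussian measurements follows from two deterministic inductions and the symmetry $X_\star\mapsto-X_\star$. Once the target is rotated, the only property of the measurements that matters is the RIP.

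Beyond convergence on the good set, Phase III uses only that the perturbations are odd and Lipschitz in the target. It may therefore also shorten the analyses of Li and Huang [2026] and Wu et al. [2026], although we have not carried this out. The argument does not cover a fixed target when the measurement distribution lacks rotation invariance. By Section 3.2, any treatment of that case must use more than the RIP.

## A PRELIMINARY THEOREMS AND LEMMAS

### A.1 SUPPORTING THEOREMS

**Theorem 3** (Gromov and Milman [1983]; see [Vershynin, 2018, Theorem 5.2.7]). *There is an absolute constant $c_0>0$ such that, if $Q$ is Haar distributed on $SO(d)$ and $f:SO(d)\to\mathbb R$ is $1$-Lipschitz for the Frobenius distance, then*

$$\mathbb P\big(|f(Q)-\mathbb Ef(Q)|\ge u\big)\le2e^{-c_0du^2}\qquad\text{for all }u\ge0.$$

We also use Weyl's inequality $|\sigma_i(Z)-\sigma_i(Z')|\le\|Z-Z'\|_2$ and the usual net bound [Vershynin, 2018, Corollary 4.2.13 and Section 4.4.1]. The latter provides a product $\mathcal N$ of $\frac14$-nets of the unit spheres of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ such that

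$$|\mathcal N|\le9^n,\qquad \|Z\|_2\le2\max_{(x,y)\in\mathcal N}x^TZy\quad\text{for all }Z.\tag{6}$$

### A.2 BOUNDS ON PROJECTIONS AND TRUNCATION

The first lemma is a variant of [Wei et al., 2016, Lemmas 4.1 and 4.2] and [Cai et al., 2025, Lemmas 11 and 12]. The free matrix $Z$ in part (ii) is what lets us compare runs with different targets.

**Lemma 5.** *Let $X,X'$ have rank $r$ with $\sigma_r(X),\sigma_r(X')\ge4/5$, and let $D=X'-X$. For every $Z\in\mathbb R^{d_1\times d_2}$:*

*(i) $\|\mathcal P_X^\perp(X')\|_2\le\frac54\|D\|_2^2$ and $\|\mathcal P_X^\perp(X')\|_*\le\frac54\|D\|_F^2$;*

*(ii) $\|\mathcal P_X^\perp(X')\|_F\le\|Z\|_F+\frac54\|D-Z\|_2\|D\|_F$;*

*(iii) $\|(\mathcal P_X-\mathcal P_{X'})(Z)\|_F\le5\|Z\|_2\|D\|_F$.*

*Proof.* Let $G$ be the pseudoinverse of $X'$, so that $\|G\|_2\le\frac54$ and $X'=X'GX'$. Since $L_XX=0$ and $XR_X=0$,

$$\mathcal P_X^\perp(X')=L_XDM,\qquad\text{where }M=GX'R_X=GDR_X .$$

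We have $\|M\|_2\le\frac54\|D\|_2$ and $\|M\|_F\le\frac54\|D\|_F$. Together with $\|DM\|_*\le\|D\|_F\|M\|_F$, these give (i).

As a product of the orthogonal projections $GX'$ and $R_X$, the matrix $M$ also satisfies $\|M\|_2\le1$. Writing $DM=ZM+(D-Z)M$ gives (ii).

For (iii), write

$$L_X-L_{X'}=L_X(I-L_{X'})-(I-L_X)L_{X'}.$$

The first term equals $L_XX'G=L_XDG$, so its Frobenius norm is at most $\frac54\|D\|_F$. The second obeys the same bound, by transposing and exchanging $X$ and $X'$. Thus $\|L_X-L_{X'}\|_F\le\frac52\|D\|_F$, and likewise $\|R_X-R_{X'}\|_F\le\frac52\|D\|_F$. Now use

$$(\mathcal P_{X'}-\mathcal P_X)(Z)=(L_X-L_{X'})ZR_X+L_{X'}Z(R_X-R_{X'}).\qquad∎$$

The next proof adapts Federer's argument for nearest-point projections [Federer, 1959, Theorem 4.8].

**Lemma 6.** *If $W$ and $W'$ are gapped, then $\|\mathcal H_r(W)-\mathcal H_r(W')\|_F\le2\|W-W'\|_{F,2r}$.*

*Proof.* Let $X=\mathcal H_r(W)$ and $N=W-X$. Define $X'$ and $N'$ in the same way, and put $D=X'-X$. Since $N=\mathcal P_X^\perp(N)$ and $\|N\|_2\le\frac15$, Lemma 5(i) gives

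$$|\langle N,D\rangle|=|\langle N,\mathcal P_X^\perp(X')\rangle|\le\|N\|_2\|\mathcal P_X^\perp(X')\|_*\le\tfrac14\|D\|_F^2 .$$

By symmetry, $|\langle N',D\rangle|\le\frac14\|D\|_F^2$. As $D$ has rank at most $2r$,

$$\|D\|_F^2=\langle W'-W,D\rangle+\langle N-N',D\rangle\le\|W-W'\|_{F,2r}\|D\|_F+\tfrac12\|D\|_F^2.$$

Rearranging proves the claim. ∎

## B PROOF OF THE RESTRICTED ISOMETRY BOUND

*Proof of Lemma 1.* We may assume $k\le d_1$. Let $\mathcal S$ be the set of matrices of rank at most $k$ and unit Frobenius norm. By the covering bound of [Candès and Plan, 2011, Lemma 3.1], it has a Frobenius $\frac16$-net $\mathcal S_0\subset\mathcal S$ with at most $54^{(n+1)k}$ elements. Let $\theta$ and $\theta_0$ be the maxima of $|\langle\mathcal B(Z),N\rangle|$ over $Z,N\in\mathcal S$ and over $Z,N\in\mathcal S_0$, respectively. It suffices to show $\theta\le\delta$.

The difference between a point of $\mathcal S$ and a nearest net point splits, by its SVD, into two orthogonal matrices of rank at most $k$. Their Frobenius norms sum to at most $\sqrt2/6<\frac14$. Approximating $Z$ and $N$ in turn gives $\theta\le\theta_0+\theta/2$, so $\theta\le2\theta_0$.

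For fixed $Z\ne0$, the variable $m\|\mathcal A(Z)\|_2^2/\|Z\|_F^2$ has the $\chi_m^2$ distribution. It satisfies $\mathbb P(|\chi_m^2/m-1|>u)\le2e^{-mu^2/8}$ for $0<u<1$ [Wainwright, 2019, Example 2.11]. Apply this with $u=\delta/2$ to all nonzero sums and differences of net points. By (3) and a union bound,

$$\mathbb P(\theta>\delta)\le\mathbb P(\theta_0>\delta/2)\le4\cdot54^{2(n+1)k}e^{-m\delta^2/32}.$$

This is at most $e^{-n}$ when $m\ge C_0\delta^{-2}kn$ and $C_0$ is a large enough absolute constant. ∎
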